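# Refining Reduced Sentences with Acyclic or No Inverse Reduction

Claude

*Autonomous unpublished manuscript*

**Abstract**

Van der Laag showed that Shapiro's refinement operator misses some reduced sentences. He restored completeness by *inverse reduction*, which searches the equivalence class of a sentence before each step. We ask how much of this search is needed. For languages without function symbols or constants, we restrict inverse reduction to attaching redundant trees, and reduce after each step. The resulting operator derives every reduced sentence in which no cyclic component has a most specific acyclic generalization. Its derivations may pass through sentences larger than their target. For an arbitrary first order language, we show that inverse reduction can be dropped once every predicate is given three dummy arguments: Shapiro's own operator then derives the padded form of every reduced sentence, in a linear number of steps.

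## 1 Introduction.

### 1.1 Motivation.

Each equivalence class under subsumption contains one reduced sentence, so a learning system would like to generate no others. Shapiro's operator $\rho_0$ [14] was meant to achieve this by small steps. Van der Laag [7] found sentences that it never reaches, such as a cycle of length two next to a cycle of length three. His complete operator $\rho_r$ (see also [8]) first replaces a sentence by an arbitrary equivalent one. That is expensive, since even recognizing the equivalent sentences is NP-complete.

Later results were mostly negative. Niblett [11] argued that no natural complete operator avoids non-reduced clauses. Van der Laag and Nienhuys-Cheng [9] proved that no locally finite, proper operator leads from every clause to all its specializations. Badea and Stanciu [1] obtained well-behaved operators for a weaker ordering.

We keep the ordering, and we keep Shapiro's requirement that derivations start at the empty sentence. We prove two positive results.

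Theorem 1 concerns languages without function symbols or constants. It shows that the redundant literals can be confined to trees, however complicated the cycles of the target are. The only condition is that no cyclic component of the target has a most specific acyclic generalization. This covers all acyclic sentences, all symmetric graphs and the counterexample above. We do not settle the sentences that fail the condition.

Theorem 2 holds for every first order language and every reduced sentence. In [7] one extra argument, shared by all literals, is used to carry incompleteness over to linked sentences. We show that three such arguments have the opposite effect: they make the sentence derivable by $\rho_0$ itself.

The first proof uses the sparse incomparability lemma [3, 6], the folding of edges familiar from Stallings [15], and the standard device of marking vertices by cycles of different prime lengths [4]. Most specific acyclic generalizations are a form of the overapproximations studied by Barceló, Romero and Zeume [2].

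### 1.2 Notation.

A sentence is a finite set of literals, and $\Box$ is the empty sentence. The sign of a literal is treated as part of its predicate symbol. Alphabetical variants are identified.

We write $p\preceq q$ if $p$ subsumes $q$, that is, if $p\theta\subseteq q$ for some substitution $\theta$. Such a $\theta$ is also called a *homomorphism* $p\to q$. Sentences that subsume each other are *equivalent*.

## 2 Reduction and refinement.

### 2.1 Reduction.

∘ A sentence is *reduced* if it subsumes none of its proper subsets.

Every sentence $s$ is equivalent to a reduced subset $red(s)$, which is unique up to renaming [12]. A homomorphism of a reduced sentence to itself permutes its variables. Hence there is a *retraction* of $s$ onto $red(s)$: a homomorphism $s\to red(s)$ that is the identity on $red(s)$.

### 2.2 Refinement.

∘ An operator $\rho$ *derives* $q$ if there is a chain $\Box=p_0,\dots,p_n=q$ with $p_{i+1}\in\rho(p_i)$. It is *locally finite* if every $\rho(p)$ is finite.

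∘ For reduced $p$, the set $\rho_0(p)$ consists of the reduced sentences of the following forms, where the substitutions may not merge literals:

1. $p\{x/y\}$, for distinct variables $x,y$ of $p$;
2. $p\{x/f(y_1,\dots,y_n)\}$, for a variable $x$ of $p$ and distinct new variables $y_i$;
3. $p\cup\{L\}$, where $L$ is most general, with the variables of $p$ held fixed, among the new literals that give a reduced sentence.

We use the following result of Reynolds [13]. If one list of literals is an instance of another, it can be reached from that list by substitutions of forms 1 and 2. Reynolds' *size* is the number of symbol occurrences minus the number of distinct variables. Every $\rho_0$-step increases it.

∘ Without function symbols or constants, an *elementary step* unifies two variables, or adds a literal whose arguments are distinct new variables.

These are Laird's steps [10], applied to sets. They may merge literals, and their result need not be reduced.

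## 3 Inverse reduction cannot be bounded in size.

A well-known family of oriented paths [4] shows that a bound on the number of redundant literals is too much to ask. Let

$$Z_n=\{E(a,x_0),E(y_n,b)\}\cup\{E(x_i,y_i)\mid 0\le i\le n\}\cup\{E(x_{i+1},y_i)\mid 0\le i<n\},$$

where all arguments are variables. This is a path of $2n+3$ literals from $a$ to $b$.

**Lemma 3.1** *$Z_n$ is reduced. Every chain $\Box=p_0\preceq\dots\preceq p_k=Z_n$ of reduced sentences has a step from a sentence with at most two literals to one with at least $2n+3$.*

**Proof.** Let $D=\{E(x,y),E(y,z)\}$. Give $a,x_i,y_i,b$ the levels $0,1,2,3$. As $Z_n$ is connected and has four levels, it does not subsume $D$.

Suppose that $p\preceq Z_n$ and $p\not\preceq D$, and pull the levels back to $p$. Some connected part of $p$ contains both level 0 and level 3. A path between these levels maps to a walk from $a$ to $b$, so $p$ has at least $2n+3$ literals. In particular this holds for $red(Z_n)$.

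A reduced sentence that subsumes $D$ equals $D$ if some variable occurs in both argument positions. Otherwise it has at most one literal. Now take the first $p_i$ that does not subsume $D$. □

So no locally finite operator on reduced sentences derives all $Z_n$. We therefore restrict the shape of the redundant part rather than its size.

## 4 A refinement operator with acyclic inverse reduction.

In this section the language has no function symbols and no constants.

### 4.1 Definition of $\rho_a$.

∘ An *occurrence* is a literal together with one of its argument positions. The *incidence graph* of a sentence has a node for each variable and each literal, and an edge for each occurrence.

Cycles, components and distances refer to this graph, and lengths count its edges. A repeated variable in a literal gives a cycle of length 2. A *tree* is a nonempty connected acyclic sentence. Homomorphisms send occurrences to occurrences and preserve their positions.

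∘ An *acyclic expansion* of a reduced sentence $p$ is a sentence $p'\supseteq p$ such that $p'\preceq p$ and every cycle of $p'$ lies in $p$.

**Definition 1** Let $p$ be reduced. Then $q\in\rho_a(p)$ when $q\neq p$ and $q=red(s)$, where $s$ results from one elementary step on an acyclic expansion of $p$.

∘ A *most specific acyclic generalization* of $q$ is an acyclic sentence $T\preceq q$ such that every acyclic sentence that subsumes $q$ also subsumes $T$.

**Theorem 1** *Let $q$ be a reduced sentence without function symbols or constants. Suppose that no component of $q$ that contains a cycle has a most specific acyclic generalization. Then $\rho_a$ derives $q$.*

**Example.** Let $K_n=\{E(x_i,x_j)\mid 1\le i,j\le n,\ i\ne j\}$. Attaching $E$-trees to $K_3$ and unifying once gives a loop or a 3-colourable graph. So $\rho_a$ cannot continue from $K_3$ to $K_4$, and a derivation of $K_4$ has to avoid $K_3$ altogether.

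The proof avoids such dead ends by first deriving a large generalization of $q$ that fits into no proper subset of $q$.

### 4.2 Two ways of making progress.

The first lemma turns elementary steps into $\rho_a$-steps.

**Lemma 4.1** *Let $t'$ result from $t$ by an elementary step, and let $o$ share no variable with $t$ or $t'$. Suppose that $o\cup t$ retracts onto a reduced sentence $p$ that contains every cycle of $t$. Then $red(o\cup t')$ equals $p$ or belongs to $\rho_a(p)$.*

**Proof.** The sentence $p\cup t=(p\cap o)\cup t$ is an acyclic expansion of $p$. The step turns it into $s=(p\cap o)\cup t'$, a subset of $o\cup t'$. We have $o\preceq p\preceq s$, and $o$ shares no variable with $t'$. Hence $o\cup t'\preceq s$, and the two are equivalent. □

The second lemma finishes a derivation.

**Lemma 4.2** *Let $p\preceq q$ both be reduced, and suppose that $p$ subsumes no proper subset of $q$. Then there is a $\rho_a$-chain from $p$ to $q$.*

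**Proof.** We use induction on the number of variables of $p$. Any homomorphism $h:p\to q$ is onto. If it is injective on variables, then $p=q$. Otherwise let $h(x)=h(y)$ with $x\neq y$. The sentence $red(p\{x/y\})$ has fewer variables than $p$ and belongs to $\rho_a(p)$. It subsumes $q$ and is subsumed by $p$, so it satisfies the hypothesis again. □

### 4.3 Rigid walks.

∘ A *literal walk* is a sequence of literals, each with an entry occurrence and a different exit occurrence, in which each exit variable is the next entry variable. An exit occurrence and the next entry occurrence form a *turn*. In a *closed* literal walk the first literal follows the last.

∘ A *copy* of a literal walk has one new literal for each member of the sequence, with the same predicate symbol. Its arguments are distinct new variables, except that each exit variable is identified with the next entry variable.

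A copy subsumes the original. Finitely many trees that subsume a connected sentence can be *joined* into one tree that subsumes it: connect them by copies of literal walks, or by identifying two variables with the same image.

Let $q_1,\dots,q_r$ be the components of $q$ that contain a cycle. Say that $q_b$ *dominates* $q_c$ if every tree that subsumes $q_c$ subsumes $q_b$. This is a preorder. We can therefore number the components so that, if $b<c$ and $q_b$ dominates $q_c$, then $q_c$ also dominates $q_b$. Put $Q_c=q_1\cup\dots\cup q_c$.

∘ A turn in $q_c$ is *rigid* if it has a *witness*. This is a tree $T$ with two marked occurrences of one variable, such that some homomorphism $T\to q_c$ sends them to the two occurrences of the turn, and no homomorphism $T\to Q_c$ sends them to the same occurrence.

**Lemma 4.3** *If $q_c$ has no most specific acyclic generalization, then it has a closed literal walk in which every turn is rigid.*

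**Proof.** For each $b<c$ such that $q_b$ does not dominate $q_c$, choose a tree that subsumes $q_c$ but not $q_b$. Join these into a tree $T_0\preceq q_c$. If there is no such $b$, take any tree $T_0\preceq q_c$. By the numbering of the components,

$$T_0\preceq T\preceq Q_c\ \text{ implies }\ T\preceq q_c,\quad\text{for every tree }T.\tag{1}$$

Suppose that $q_c$ has no closed literal walk of the required kind. Let $A\preceq q_c$ be acyclic. Among the trees $T\preceq q_c$ that are subsumed by both $A$ and $T_0$, choose one with the fewest literals. Fix a homomorphism $h:T\to q_c$.

We claim that no $g:T\to Q_c$ identifies two distinct occurrences of one variable. If it did, these occurrences would have the same position in two literals with the same predicate symbol. Identify these two literals argument by argument. They share only one variable, so the result $T'$ is again a tree. It has fewer literals, and $g$ factors through it. By (1) we have $T'\preceq q_c$, which contradicts the choice of $T$.

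Thus $h$ sends any two distinct occurrences of a variable to a rigid turn, with $T$ as witness. Let $e$ be the number of occurrences in $q_c$. By the claim, each variable of $T$ occurs at most $e$ times. If a path of $T$ passed through more than $e$ literals, two of its entry occurrences would have the same image. The part between them would give a closed literal walk with rigid turns.

So the size of $T$ is bounded independently of $A$, and only finitely many trees $T$ arise. Joining them gives a most specific acyclic generalization of $q_c$. □

### 4.4 Rings and chains.

We need the sparse incomparability lemma for relational structures, which in our terms reads as follows.

**Lemma 4.4** [3, 6] *For every sentence $s$ and all integers $\lambda,v$ there is a sentence $X\preceq s$, without cycles of length at most $\lambda$, such that $X\preceq b$ implies $s\preceq b$ for every sentence $b$ with at most $v$ variables.*

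From now on $q$ satisfies the hypothesis of Theorem 1. For each $c$, fix a closed literal walk $W_c$ in $q_c$ with rigid turns, and let $k_c$ be its number of literals. Assign four odd primes to each $c$. All these primes are distinct and larger than every $k_b$.

∘ A *ring* for $q_c$ with prime $n$ is built from a copy of the closed walk that runs $n$ times through $W_c$. At each turn we glue in a new copy of a witness, identifying its two marked literals with the two literals of the turn.

The rest of each witness consists of trees hanging from single variables. So a ring subsumes $q_c$ and has exactly one cycle, of length $2nk_c$. One such length divides another only if the primes are equal. Let $\lambda$ be the largest of these lengths, and let $d=\max(\lambda,|q|)$.

Apply Lemma 4.4 to $q_c$, with this $\lambda$ and with $v$ the number of variables of $q$. We obtain a sentence $X_c$, with variables $x_1,\dots,x_N$, and a homomorphism $h:X_c\to q_c$.

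Let $z$ and $z'$ be the entry and exit variables of the first literal of $W_c$. From every $h(x_j)$ there is a literal walk with exactly $d$ literals that ends at $z$ or $z'$. Indeed, we can go to $z$ by a shortest route, and then cross that first literal back and forth.

∘ The *chain* for $q_c$ has disjoint rings $R_0,\dots,R_N$. The ring $R_0$ has the first prime of $c$, and $R_1,R_2,\dots$ use the other three in rotation. Two copies of the walk just described, called *legs*, start at $x_j$. One ends on the cycle of $R_{j-1}$ and the other on the cycle of $R_j$, at a copy of $z$ or $z'$ as appropriate. These two legs form *link* $j$.

Let $S_c$ be the union of this chain and $X_c$. Then $S_c\preceq q_c$. We take the $S_c$ to be variable-disjoint and put $O_c=S_1\cup\dots\cup S_c$, with $O_0=\Box$. Then $O_c\preceq Q_c$.

A leg has length $2d>\lambda$. A cycle that enters a leg must traverse all of it, and a path between different rings must traverse at least two legs. This gives two facts about $O_c$.

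(a) Every cycle of length at most $\lambda$ is the cycle of a ring.

(b) The links, of length $4d$, are the only paths of length at most $4d$ between the cycles of two different rings.

**Lemma 4.5** *Let $C$ consist of the rings $R_0,\dots,R_j$ and the links $1,\dots,j$ of the chain for $q_c$. Every homomorphism $g:C\to O_c$ maps each ring cycle of $C$ onto itself, and each link of $C$ onto itself.*

**Proof.** The image of a ring cycle is a closed walk in the incidence graph of $O_c$. It never leaves a node by the edge on which it arrived. At a literal this holds because positions are preserved. At a variable it holds because otherwise the composition

$$\text{witness}\to C\to O_c\to Q_c$$

would identify the marked occurrences.

The edges used by this walk therefore form a connected graph with minimum degree at least 2 and at most $\lambda$ edges. By (a) and (b) this graph contains exactly one cycle, a ring cycle, so it equals that cycle. The walk winds around it a whole number of times. Hence $g$ maps each ring cycle onto the cycle of a ring with the same prime.

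No other ring has the prime of $R_0$, so its cycle is mapped onto itself. Assume this for $R_{i-1}$. By (b), link $i$ is mapped onto a link from $R_{i-1}$ to a ring with the prime of $R_i$. The ring $R_{i-2}$, if it exists, has a different prime. So link $i$ and the cycle of $R_i$ are mapped onto themselves. □

### 4.5 The derivation.

**Proof of Theorem 1.** We build $S_1,\dots,S_r$ in this order by elementary steps. Each $S_c$ is built in two phases.

1. For $j=0,\dots,N$, open the cycle of $R_j$ by giving one of its occurrences a new variable. Together with link $j$, if $j>0$, this is a tree that meets the finished part in at most one variable. Add its literals one at a time, each as a most general literal that is then attached by at most one unification. Close the cycle by one more unification.
2. Add the literals of $X_c$ one at a time. Each starts as a most general literal, and its variables are unified one by one with the appropriate $x_j$.

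Let $t$ be any stage of this construction. Let $C\subseteq t$ consist of the rings closed so far and the links between them. There is a homomorphism $\iota:O_{c-1}\cup t\to O_c$ that is injective on literals and is the identity on $C$. Let $\pi$ be a retraction of $O_{c-1}\cup t$ onto a reduced sentence. We show that $\pi$ fixes every literal on a cycle of $t$.

Apply Lemma 4.5 to $\iota\circ\pi$. Since $\iota$ is injective on literals, $\pi$ permutes the literals of each ring cycle and each link of $C$. Being a retraction, it fixes them. In phase 1 there are no other cycles.

In phase 2 all links are present, so $\pi$ fixes every $x_j$. Any further literal on a cycle is a partly or fully attached literal of $X_c$, and it contains two distinct variables $x_i,x_j$. No other literal contains both, because $X_c$ has no cycle of length 4. So $\pi$ fixes this literal too.

Lemma 4.1 now applies to every step, with $o=O_{c-1}$. Hence $\rho_a$ derives $red(O_r)$.

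Let $F$ be the union of the acyclic components of $q$. We build a separate copy of $F$ literal by literal. Lemma 4.1 applies with $o=O_r$, since no stage of $F$ has a cycle. So $\rho_a$ derives $p=red(O_r\cup F)$, and $p\preceq q$.

Suppose that $p$ subsumed a proper subset $b$ of $q$. Then $F$ and every $X_c$ would subsume $b$. By Lemma 4.4 every $q_c$ would do so as well. Components share no variables, so $q\preceq b$, which is impossible for a reduced sentence. Lemma 4.2 completes the derivation. □

**Example.** Suppose that a component has a closed literal walk in which the two occurrences of every turn differ in predicate symbol or in position. A directed cycle is such a walk. Unrolling it gives arbitrarily long paths that subsume the component. A homomorphism of such a path into an acyclic sentence cannot turn back, so it is injective. Hence the component has no most specific acyclic generalization. In particular $\rho_a$ derives every reduced symmetric graph, including $K_4$, and the two-cycle sentence of [7, Lemma 4.5].

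**Properties.**

An acyclic expansion retracts onto $p$. Its added literals therefore form trees, each meeting $p$ in at most one variable. Whether such trees map into $p$ with their roots fixed can be checked in polynomial time, working up from the leaves. For a fixed language, $p$ has only $2^{O(n)}$ acyclic expansions with at most $n$ literals. By contrast, recognizing the unrestricted inverse reductions of $K_3$ is the 3-colouring problem.

Every $\rho_a$-step is a proper specialization. However, a step still ends with a reduction, and it need not increase size as Shapiro demands. The sentences $S_c$ can be much larger than $q$.

## 5 $\rho_0$ is complete after adding three arguments.

The language is now arbitrary.

### 5.1 Padded sentences.

**Definition 2** Give every predicate symbol three extra leading arguments. The *padded form* $q^+$ of a sentence $q$ fills these arguments, in every literal, with the same three new variables $u,v,w$.

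Clearly $p\preceq q$ if and only if $p^+\preceq q^+$, and $q$ is reduced if and only if $q^+$ is. So padding preserves the subsumption ordering exactly.

**Theorem 2** *For every reduced sentence $q$ of any first order language, $\rho_0$ derives $q^+$, in at most $size(q^+)$ steps.*

For $|q|\le1$ this follows from Reynolds' result, so let $m=|q|\ge2$. We will split $u,v,w$ into variables that keep the literals apart, provided that two literals are kept apart to begin with.

**Lemma 5.1** *There are literals $L_1,L_2\in q$ such that no substitution maps both to one literal of $q$.*

**Proof.** Suppose not. Choose $M\in q$ such that no literal of $q$ is a strict instance of $M$. For any $L\in q$, some literal of $q$ is an instance of both $L$ and $M$, and it must be a variant of $M$. So $L\theta_L=M$ for a substitution $\theta_L$, which is unique on the variables of $L$.

Any two literals $L,L'$ can be mapped together to one literal of $q$, and from there to $M$. Hence $\theta_L$ and $\theta_{L'}$ agree on shared variables. Together these substitutions give $q\preceq\{M\}$, a contradiction. □

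Order the pair so that $L_2$ is not a strict instance of $L_1$. List the remaining literals as $L_3,\dots,L_m$. Let $M_j$ be $L_j$ with the leading arguments

$$a_{j\bmod2},\quad b_{\lfloor j/2\rfloor},\quad c_{\lceil j/2\rceil},$$

where the $a$'s, $b$'s and $c$'s are new variables. Put $p_i=\{M_1,\dots,M_i\}$.

∘ A list of at least two literals is *laced* if it starts with $M_1,M_2$, its $j$th literal has first argument $a_{j\bmod2}$, and its literals $j$ and $j+1$ have the same third argument for odd $j$ and the same second argument for even $j$.

**Lemma 5.2** *A homomorphism from a laced list to $p_m$ maps it injectively onto consecutive literals of $p_m$, in increasing or decreasing order. In particular every $p_i$ is reduced.*

**Proof.** Let literal $j$ be mapped to $M_{f(j)}$. The shared second and third arguments give $|f(j+1)-f(j)|\le1$. The first arguments show that the parity of $f(j)$ depends only on that of $j$. By Lemma 5.1 we have $f(1)\neq f(2)$. So the parities alternate, and $f(j+1)=f(j)\pm1$ for all $j$.

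An inner literal of the list shares its second argument with one neighbour and its third with the other. No two distinct literals of $p_m$ share both. Hence $f(j-1)\ne f(j+1)$, and $f$ is strictly monotone. □

### 5.2 The derivation.

The operator $\rho_0$ adds only most general literals, so we must also control the generalizations of $M_i$.

**Lemma 5.3** *Let $i\ge2$, and let $M\theta=M_i$, where $\theta$ fixes the variables of $p_{i-1}$. If $s=p_{i-1}\cup\{M\}$ is not reduced, then $s\preceq p_{i-1}$.*

**Proof.** Let $\psi:s\to s$ miss a literal. If it misses $M$ we are done, so suppose that it misses a literal of $p_{i-1}$.

Let $i=2$. Then $s\preceq\{M\}$, so $M$ and $M_2$ are instances of $M_1$. By the order of $L_1,L_2$, all three are variants. Hence $s\preceq\{M_1\}$.

Let $i\ge3$, and let $g:s\to p_i$ be $\psi$ followed by $\theta$. It misses a literal of $p_{i-1}$. By Lemma 5.2 it therefore maps $M_1,\dots,M_{i-1}$, in this or the reverse order, onto $M_2,\dots,M_i$. For $i=3$ this is impossible, because $M_1,M_2$ share their third argument and $M_2,M_3$ do not.

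For $i\ge4$, the map $\psi$ sends three consecutive literals to $M_{i-2},M_{i-1},M$. So $M$ has the first argument of $M_{i-2}$. It also shares its second or third argument with $M_{i-1}$, and applying $\theta$ shows that this is the position shared by $M_{i-1}$ and $M_i$. Thus $s$ is laced, and $g$ is injective by Lemma 5.2. Since $|s|=|p_i|$, it cannot miss a literal. This is a contradiction. □

**Proof of Theorem 2.** The one-literal sentence $p_1$ is derivable. Suppose that $p_{i-1}$ has been derived. Consider the generalizations $M$ of $M_i$, with the variables of $p_{i-1}$ held fixed, for which $p_{i-1}\cup\{M\}$ is reduced. There are finitely many up to renaming, and $M_i$ is one of them. Adding a most general one is a $\rho_0$-step.

By Reynolds' result, substitutions of forms 1 and 2 lead from $p_{i-1}\cup\{M\}$ to $p_i$. They pass through sentences $p_{i-1}\cup\{M'\}$ and merge no literals. If one of these sentences were not reduced, it would subsume $p_{i-1}$ by Lemma 5.3. Then so would $p_{i-1}\cup\{M\}$, which is reduced. So these are $\rho_0$-steps, and by induction $p_m$ is derivable.

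Finally we unify, one pair at a time, the two $a$'s, all $b$'s and all $c$'s. This yields $q^+$. Deleting the leading arguments from any intermediate sentence gives $q$, literal for literal. A homomorphism of that sentence into a proper subset would therefore give one of $q$. So all intermediate sentences are reduced, and no literals merge. Every step increases the size, which gives the bound. □

**Properties.**

In a fixed function-free language $\rho_0$ is locally finite, with polynomially many refinements per sentence. So padding removes the obstacle of Lemma 3.1. We do not claim that it shrinks the search space, since the intermediate sentences need not stay reduced when their leading arguments are deleted.

One extra argument is not enough. Consider

$$\{P(u,v,w),P(u,w,v),P(u,x,y),P(u,y,z),P(u,z,x)\}.$$

In a $\rho_0$-derivation of this sentence, an added literal whose last two arguments are both new would map onto a literal already present, unless it is the first. So the graph formed by the last two arguments stays connected, whereas in the target it is not.

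## 6 Conclusions.

The known counterexamples to the completeness of $\rho_0$ suggest that cycles are what makes inverse reduction expensive. Without function symbols or constants, we have shown that redundant trees suffice whenever no cyclic component of the target has a most specific acyclic generalization. In any first order language, three dummy arguments make inverse reduction unnecessary.

We have not proved that $\rho_a$ is complete. A sentence outside Theorem 1 has a cyclic component with exactly the same acyclic generalizations as some tree, although the component does not subsume that tree. The tree then lacks tree duality in the sense of [5]. Whether $\rho_a$ derives all such sentences remains open, as does the question whether two extra arguments suffice in Theorem 2.

## References

[1] L. Badea and M. Stanciu. Refinement Operators Can Be (Weakly) Perfect. In *Inductive Logic Programming: ILP-99*. Springer, 1999.

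[2] P. Barceló, M. Romero and T. Zeume. A More General Theory of Static Approximations for Conjunctive Queries. In *International Conference on Database Theory*, 2018.

[3] T. Feder and M.Y. Vardi. The Computational Structure of Monotone Monadic SNP and Constraint Satisfaction. *SIAM Journal on Computing*, 28:57–104, 1998.

[4] P. Hell and J. Nešetřil. *Graphs and Homomorphisms.* Oxford University Press, 2004.

[5] P. Hell, J. Nešetřil and X. Zhu. Duality and Polynomial Testing of Tree Homomorphisms. *Transactions of the American Mathematical Society*, 348:1281–1297, 1996.

[6] G. Kun. Constraints, MMSNP and Expander Relational Structures. *Combinatorica*, 33:335–347, 2013.

[7] P.R.J. van der Laag. A Most General Refinement Operator for Reduced Sentences. Report EUR-FEW-CS-92-03, Erasmus University Rotterdam, 1992.

[8] P.R.J. van der Laag and S.-H. Nienhuys-Cheng. Subsumption and Refinement in Model Inference. In *Machine Learning: ECML-93*. Springer, 1993.

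[9] P.R.J. van der Laag and S.-H. Nienhuys-Cheng. Existence and Nonexistence of Complete Refinement Operators. In *Machine Learning: ECML-94*. Springer, 1994.

[10] P.D. Laird. *Learning from Good and Bad Data.* Kluwer Academic Publishers, 1988.

[11] T. Niblett. A Note on Refinement Operators. In *Machine Learning: ECML-93*. Springer, 1993.

[12] G.D. Plotkin. A Note on Inductive Generalization. In *Machine Intelligence 5*. Edinburgh University Press, 1970.

[13] J.C. Reynolds. Transformational Systems and the Algebraic Structure of Atomic Formulas. In *Machine Intelligence 5*. Edinburgh University Press, 1970.

[14] E.Y. Shapiro. Inductive Inference of Theories from Facts. Technical report, Department of Computer Science, Yale University, 1981.

[15] J.R. Stallings. Topology of Finite Graphs. *Inventiones Mathematicae*, 71:551–565, 1983.
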